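# The Price of a Changepoint: an Inverse-Square Law for Piecewise-Stationary Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a change in a single arm costs in a non-stationary bandit with $A$ arms. Give the price $1+A/r^2$ to a decrease of the $r$-th best arm and the price $1$ to any increase, and let $P_T$ be the total price over $T$ rounds. We present an algorithm, built from local change detectors that compete in an auction, whose regret is $\tilde O(\sqrt{(A+P_T)T})$ on *every* instance. It knows only $A$ and $T$, and needs no condition on the spacing or size of the changes. For long horizons, a lower bound shows that the price is right at every rank, up to logarithmic factors. Earlier general guarantees, including those based on significant shifts, charge $A$ for each change they count, and can be larger than ours by a factor $\sqrt A$. For example, if each arm changes with probability at most $p$ per round, our regret per round is $\tilde O(\sqrt{Ap})$, where counting breakpoints gives $A\sqrt p$. The same prices govern the regret under a variation budget.

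**Keywords:** Multi-Armed Bandits; Non-Stationary Bandits; Local Changes; Minimax Regret.

## 1. Introduction

In a multi-armed bandit, a learner pulls one of $A$ arms in each round and sees only the reward of that arm. In many applications the mean rewards move over time, and they rarely move together: one radio channel becomes busy, or one item of a catalogue becomes popular, while the others stay as they were.

The theory of piecewise-stationary bandits largely ignores this locality. It counts the number $\Upsilon_T$ of *breakpoints*, the rounds at which at least one mean changes, and the minimax regret in these terms is $\tilde\Theta(\sqrt{A\Upsilon_TT})$. A change of one arm is thus charged as much as a change of all arms.

Besson, Kaufmann, Maillard and Seznec (2022) distinguish $\Upsilon_T$ from the number $C_T$ of *changepoints*, counted arm by arm. Their algorithm GLR-klUCB reacts to a detection by restarting either all arms or only the arm concerned. Local restarts might be expected to give $\sqrt{(A+C_T)T}$, the rate of UCB when changepoints are announced. Their bound for local restarts scales instead as $\sqrt{AC_TT}$, which is no better than their bound for global restarts. They conclude by asking for a notion of "meaningful changes". Both issues lead to one question: *which changes of a single arm force the learner to pay for all $A$ arms?*

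We show that the answer depends on the direction of the change and on the rank of the arm. Up to logarithmic factors, a regret of

$$\sqrt{T\Big(A+C_T+\sum_{\text{decreases}}\frac{A}{(\text{rank of the arm})^2}\Big)}$$

is attainable without prior knowledge. An increase costs one unit, even when an arm that the learner has abandoned silently becomes the best. A decrease outside the best $\sqrt A$ arms costs at most two units.

Two observations explain this. First, an arm of mean $v$ costs about $1/(y-v)$ to reject as a candidate for the reward level $y$. Integrated over levels, this cost is logarithmic, so searching once at *every* level is barely more expensive than solving one stationary problem. A level has to be searched again only when arms fall below it. Second, if $r$ arms lie above a level, it takes $r$ decreases to remove them, and a random search finds one of them $r$ times faster than it finds a single arm. These are the two factors of $r$.

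Our contributions are: (1) an auction between level-wise change detectors, which handles up to $A$ units of price at the stationary rate; (2) a parameter-free algorithm with the regret above, which also handles drift and retains the known rate in the number of significant shifts; (3) a matching lower bound for every rank.

**Outline.** Section 2 gives the model and earlier results. Section 3 studies the detector, and Section 4 describes the algorithm. Upper bounds are in Section 5 and lower bounds in Section 6. The appendices contain the remaining proofs.

## 2. Setup and Related Work

Let $T\ge A\ge2$ and $L=\log_2(32T)\ge 6$. The reward vectors $(X_{a,t})_{a\le A}\in[0,1]^A$ are independent across rounds, with means $\mu_a(t)$ fixed before the game. The learner pulls $A_t$ and observes $X_t=X_{A_t,t}$. With $\mu^\star(t)=\max_a\mu_a(t)$ and $\Delta_a(t)=\mu^\star(t)-\mu_a(t)$, we write

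$$\mathrm{Reg}(U)=\sum_{t\in U}\Delta_{A_t}(t),\qquad R_T=\mathbb E\big[\mathrm{Reg}([1,T])\big].$$

Intervals are sets of consecutive rounds. The notation $O(\cdot)$ hides absolute constants only, and a tilde also hides powers of $L$.

**Definition 1.** Let $\nu=(\nu_a(t))$ be a real array. For each $t$, list the arms by non-increasing $\nu_a(t)$, and let $r_a(t)\in\{1,\dots,A\}$ be the position of $a$. A *changepoint* is a pair $(a,t)$ with $\nu_a(t+1)\ne\nu_a(t)$. Its *price* is

$$\mathrm{pr}(a,t)=\begin{cases}1&\text{if }\nu_a(t+1)>\nu_a(t),\\ 1+A/r_a(t)^2&\text{if }\nu_a(t+1)<\nu_a(t).\end{cases}$$

For an interval $I$, $P_\nu(I)$ is the total price of the changepoints with $t,t+1\in I$.

Ties in the ranking may be broken in any way. For the true means we set

$$P_T=P_\mu([1,T]),\qquad \bar V_T=\sum_{(a,t)}\mathrm{pr}(a,t)\,|\mu_a(t+1)-\mu_a(t)| .$$

Since $\sum_{r=1}^A(1+A/r^2)\le3A$, we have $P_T\le3A\Upsilon_T$ and $\bar V_T\le3AV_T$, where $V_T=\sum_t\max_a|\mu_a(t+1)-\mu_a(t)|$ is the usual variation.

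### 2.1 Global Measures of Non-Stationarity

With $\Upsilon_T$ known, Exp3.S has regret $\tilde O(\sqrt{A\Upsilon_TT})$ (Auer et al., 2002). Garivier and Moulines (2011) show that a hidden increase of a bad arm rules out logarithmic regret. Besbes et al. (2014) obtain the rate $(AV_T)^{1/3}T^{2/3}$. The need to know $\Upsilon_T$ or $V_T$ was removed by Auer et al. (2019), Chen et al. (2019) and Wei and Luo (2021).

Later work counts fewer events. Abbasi-Yadkori et al. (2023) count switches of the best arm, and Zhang (2026) counts switches of an arbitrary comparator. Suk and Kpotufe (2022) count *significant shifts*, which occur when every arm has accumulated a large regret. With $\tilde\Upsilon_T$ such shifts, their regret is $O(L^3\sqrt{A(1+\tilde\Upsilon_T)T})$.

All these bounds charge $A$ per event. To see the loss, take $C+1$ segments of length $\tau>AC^2$, with all means initially $0$. At the $i$-th breakpoint, let an arbitrary arm other than the previous riser jump to $i/C$. Then $\tilde\Upsilon_T$ is of order $C$, so counting significant shifts gives $\sqrt{ACT}$. Here $P_T=C$, and our bound is $\sqrt{(A+C)T}$.

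### 2.2 Local Changes

CUSUM-UCB (Liu et al., 2018) and GLR-klUCB can restart arms one at a time. Their analyses require well-spaced, detectable changes and do not improve on $\sqrt{A\Upsilon_TT}$.

The closest recent result is that of Levy et al. (2026). Given a known partition into $M$ classes, where class $m$ has $K_m$ arms and $L_m$ breakpoints, they obtain $\tilde O\big(\sqrt{MT\sum_m(L_m+1)K_m}\big)$. This helps when changes are confined to a small known class. If changepoints occur one at a time and are spread evenly over the arms, Cauchy–Schwarz shows that this expression is at least $\sqrt{AC_TT}$ for every partition. To our knowledge, no earlier bound weights changes by rank.

### 2.3 Origin of the Tools

An auction in which agents pay their bid, collect the reward and receive an allowance is used by Oesterheld et al. (2023) for asymptotic rationality guarantees; see also Baum (1999). We add a multiscale subsidy rule and a finite-time regret analysis. Each of our bidders solves a *satisficing* problem, in the spirit of Michel et al. (2023) and Zhang et al. (2026).

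Our outer layer uses the random replays of Auer et al. (2019) and Wei and Luo (2021). Its launch probabilities and the greedy segmentation in its analysis follow Suk and Kpotufe (2022). Its shrinking episodes play the role of the increasing exploration sequence of Besson et al. (2022).

## 3. A GLR Test for Holding a Level

### 3.1 Presentation of the test

A *cell* is a dyadic interval $c=[x,y]\subseteq[0,1]$ of width $w=y-x\le1/2$. To each cell we attach a procedure that looks for an arm of mean at least $y$.

**Definition 2.** When the *searcher* of $c$ is called and holds no arm, it draws one uniformly at random, which starts a new *visit*. At each call it pulls the arm it holds. It then raises an alarm, and releases the arm, if for some $m\in\{1,2,4,\dots\}$ the last $m$ rewards of the current visit satisfy

$$\sum(y-X_t)>\sqrt{Lm}.$$

The *loss* of the searcher over a set of its pulls is $\sum(x-X_t)$.

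If $\hat\mu$ is the average of these $m$ rewards, the alarm condition reads $2m(y-\hat\mu)_+^2>2L$. This is a one-sided sub-Gaussian generalized likelihood ratio (GLR) test, scanned over dyadic window lengths.

### 3.2 Properties of the searcher

For $v\in\mathbb R$, let $d_c(v)=\max(|v-x|,|v-y|)\ge w/2$. The first lemma, proved in Appendix A, controls false alarms and the cost of a visit.

**Lemma 3.** Suppose that in each round of a fixed set $U\subseteq[1,T]$ one searcher, chosen from the past, is called. There is an event $\mathcal E$ of probability at least $255/256$ on which the following hold.

1. $\sum_{t\in U}(X_t-\mu_{A_t}(t))\le\sqrt{L|U|}$.
2. The searcher of $[x,y]$ raises no alarm as long as all pulls of its current visit have mean at least $y$.
3. If some consecutive pulls of one visit all have mean within $w/4$ of a number $v$, their total loss is at most $38L/d_c(v)$.

The second lemma is deterministic and is the source of the inverse square. It covers the rounds at which a level is attainable by intervals on which many arms stay above it. The proof is in Appendix B.

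**Lemma 4.** Let $\nu$ be an array on an interval $I$, and let $W$ be the sum of $1/r_a(t)^2$ over its decreases in $I$. For $z\in\mathbb R$, set $H(t)=\{a:\nu_a(t)\ge z\}$ and $G=\{t\in I:H(t)\ne\emptyset\}$. Then:

1. $G$ has at most $1+W$ maximal intervals.
2. $G$ can be partitioned into intervals $J_1,J_2,\dots$ such that the numbers $k_i=|\bigcap_{t\in J_i}H(t)|$ are positive and $\sum_i1/k_i\le9+24W$.

## 4. The GLR-Auction Algorithm

The searchers compete for the right to play. Cell $[x,y]$ always bids $x$, and it takes part only while its wealth is non-negative.

> **Algorithm 1: GLR-Auction**
>
> **Input:** a horizon $n$ and a subsidy $\alpha\in(0,1]$.
>
> **Initialization:** let $D=1+\lfloor\frac12\log_2n\rfloor$. Give wealth $0$ and a searcher to every cell of width $2^{-1},\dots,2^{-D}$.
>
> In each round $t$:
> 1. Among cells with non-negative wealth, select one with the largest bid. Call this bid $b_t$.
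> 2. Call its searcher, observe $X_t$, and add $X_t-b_t$ to its wealth.
> 3. For each width $w$, add $\alpha$ to the wealth of the cell of width $w$ whose bid lies in $(b_t,b_t+w]$, if there is one.

Cells that bid $0$ never have negative wealth, so step 1 is well defined. The subsidies replace forced exploration: they fund searches for an improvement over $b_t$ at every scale. With prefix sums and a balanced search tree, a round takes $O(L^2)$ operations.

The next result is proved in Appendix C. The auction may be run on any subset of the rounds, and the means only need to be close to a piecewise-constant array.

**Proposition 5.** Let $n\le16T$, and run Algorithm 1 on a fixed subset $U$ of an interval $I$, with $|U|\le n$. Let $\nu$ satisfy $|\nu_a(t)-\mu_a(t)|\le\varepsilon$ on $I$. Let $C$ be its number of changepoints in $I$, and let $W$ be as in Lemma 4. Then

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathrm{Reg}(U)\big]\le24\varepsilon|U|+6\sqrt{Ln}+\alpha Ln+\frac{702L^3}{\alpha}(A+C)(10+25W).$$

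When $P_\nu(I)\le A$, we have $C\le A$ and $W\le1$, and the auction can be tuned to reach the stationary rate. It remains to restart it when this budget has been exceeded in a harmful way. We do so by comparing its rewards with those of fresh copies.

Define the *base learner* $\mathcal B(n)$ as follows. It tosses one fair coin at its creation. On heads it runs Algorithm 1 with $\alpha=\min(1,L\sqrt{A/n})$, and on tails it runs Exp3 tuned for $n$ rounds. Exp3 serves only to retain the guarantee for significant shifts. Set

$$\rho=2\cdot10^5\,L^2\sqrt A .$$

> **Algorithm 2: Audited GLR-Auction**
>
> For episodes $k=1,2,\dots$, let $N_k$ be the smallest power of two that is at least $8T/k$. Discard all earlier copies and create the *incumbent*, a fresh copy of $\mathcal B(N_k)$. The episode lasts at most $N_k$ rounds. In each of its rounds $t$:
> 1. Draw $n_t$, equal to $n\in\{1,2,4,\dots,N_k\}$ with probability $\pi_n=1/(4L\sqrt{nN_k})$, and to $0$ otherwise. If $n_t>0$, create a *challenger*: a fresh copy of $\mathcal B(n_t)$, with window $[t,t+n_t-1]$ and score $0$.
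> 2. The *owner* of round $t$ is the most recently created challenger whose window contains $t$, if any. It is *active* if it has not been dismissed.
> 3. Let $M_t$ be the incumbent's next arm. Draw a uniform sign $\sigma_t$.
>    - If $\sigma_t=-1$, pull $M_t$ and give the reward to the incumbent.
>    - If $\sigma_t=+1$ and there is an active owner, it chooses the arm and receives the reward.
>    - Otherwise pull $M_t$ and update no copy.
> 4. If there is an active owner, with horizon $n$, add $\sigma_tX_t$ to its score $Z$. Dismiss it if $Z<-2\rho\sqrt n$. End the episode if $Z>2\rho\sqrt n$.

A dismissed challenger still owns its rounds, so ownership depends only on the variables $n_t$. Also $N_k\le16T/k$, and an episode has at most $L$ possible window lengths.

## 5. Regret Analysis

### 5.1 Regret Upper Bounds

**Definition 6.** An interval $I$ is *cheap* if some array $\nu$ satisfies $P_\nu(I)\le A$ and $|\nu_a(t)-\mu_a(t)|\le\sqrt{A/|I|}$ on $I$. It is *safe* if some arm $a$ satisfies $\sum_{t\in J}\Delta_a(t)\le\sqrt{A|J|}$ for all intervals $J\subseteq I$. Let $Q_T$ be the smallest size of a partition of $[1,T]$ into intervals that are each cheap or safe.

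**Theorem 7.** On every instance, Algorithm 2 satisfies $R_T=O\big(L^3\sqrt{AQ_TT}\big)$.

The next corollary gives the explicit forms of this bound. They all hold for the same algorithm.

**Corollary 8.** Algorithm 2 has the following guarantees.

1. *Priced changepoints.* $R_T=O\big(L^3\sqrt{(A+P_T)T}\big)$.
2. *Priced variation.* $R_T=O\big(L^3(\sqrt{AT}+\bar V_T^{1/3}T^{2/3})\big)$.
3. *Random changes.* Suppose the means are drawn before the game from a process such that, for all $a$ and $t$,
$$\mathbb P\big(\mu_a(t+1)\ne\mu_a(t)\mid\mu(1),\dots,\mu(t)\big)\le p_t .$$
Then the expected regret is $O\big(L^3\sqrt{A(1+\sum_tp_t)T}\big)$.
4. *Significant shifts.* $R_T=O\big(L^3\sqrt{A(1+\tilde\Upsilon_T)T}\big)$.

By the first statement, the regret is $\tilde O(\sqrt{(A+C_T)T})$ whenever no arm decreases while it is among the best $\sqrt A$. Arms may change any number of times, and the best arm may switch at every breakpoint.

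In the third statement, the new values of the means may be arbitrary functions of the past means. With independent clocks of rate $p\le1/A$, there are of order $pAT$ breakpoints, so $\sqrt{A\Upsilon_TT}$ is of order $AT\sqrt p$. Our bound is $\tilde O(\sqrt{AT}+T\sqrt{Ap})$. In the random benchmark of Besson et al. (2022), each arm changes with probability $p$ at each of $\Upsilon$ breakpoints, and the bound becomes $\tilde O(\sqrt{A(1+p\Upsilon)T})$.

### 5.2 Proof of Corollary 8

Let $\varepsilon\in[0,1]$ and let $\nu$ be within $\varepsilon$ of $\mu$ everywhere. Cut $[1,T]$ from left to right into maximal intervals with $P_\nu(I)\le A$ and $\varepsilon^2|I|\le A$. These intervals are cheap.

An interval stopped by the first constraint has price greater than $A$ once its outgoing transition is included. An interval stopped by the second has length greater than $A/(2\varepsilon^2)$. Hence

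$$AQ_T\le A+P_\nu([1,T])+2\varepsilon^2T.\tag{1}$$

Taking $\nu=\mu$ and $\varepsilon=0$ gives the first statement.

For the second, we may assume $0<\bar V_T\le T$. Let $\varepsilon=(\bar V_T/T)^{1/3}$ and $\nu_a(t)=\varepsilon\lfloor\mu_a(t)/\varepsilon+\theta\rfloor$, with one $\theta$ uniform on $[0,1)$. Rounding is monotone, so the ranks of $\mu$ are valid ranks for $\nu$, and directions of change are preserved. A changepoint of size $s$ survives the rounding with probability at most $s/\varepsilon$. Some $\theta$ therefore gives $P_\nu([1,T])\le\bar V_T/\varepsilon$, and (1) yields $AQ_T\le A+3\bar V_T^{2/3}T^{1/3}$.

For the third, break ties by arm index, so that the ranks at round $t$ depend only on $\mu(t)$. Then $\mathbb E[P_T]\le\sum_tp_t\sum_r(1+A/r^2)\le3A\sum_tp_t$. Apply the first statement conditionally on the means, then Jensen's inequality.

For the fourth, each of the $1+\tilde\Upsilon_T$ phases of Suk and Kpotufe (2022, Definition 1) is safe by definition. ∎

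### 5.3 Proof of Theorem 7

Fix a partition $\mathcal I$ of $[1,T]$ into $Q=Q_T$ cheap or safe intervals. We need only one property of the base learner.

**Lemma 9.** Let $I\in\mathcal I$ and $n\le16T$. Let $U\subseteq I$ be a fixed set contained in $n$ consecutive rounds. A fresh copy of $\mathcal B(n)$ run on $U$ has $\mathrm{Reg}(U)\le\rho\sqrt n$ with probability at least $1/4$.

Let $\delta_t=\mathbf 1\{\sigma_t=-1\}\Delta_{M_t}(t)$ and $\delta(S)=\sum_{t\in S}\delta_t$. This is the incumbent's regret on its own rounds.

Consider a challenger with horizon $n$ at some time. Let $O$ be the set of rounds it has owned while active, and let $\mathrm{Reg}$ be its regret on the rounds it has played. Its score is

$$Z=\delta(O)-\mathrm{Reg}+\xi,\qquad\text{where }\ \xi=\sum_{t\in O}\sigma_t\big(X_t+\Delta_{A_t}(t)\big).\tag{2}$$

Given the past, $\sigma_t$ and $A_t$, the quantity $X_t+\Delta_{A_t}(t)$ has mean $\mu^\star(t)$. Since $\sigma_t$ is a fair sign, $\xi$ is a martingale. It has at most $n$ increments, each bounded by $2$.

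Let $\mathcal E'$ be the event that $|\xi|\le\rho\sqrt n$ for all challengers at all times. The maximal Azuma inequality and a union bound over creation rounds give $\mathbb P(\mathcal E'^c)\le2Te^{-\rho^2/8}\le1/T$.

A score is never below $-2\rho\sqrt n-1$. So on $\mathcal E'$, (2) gives $\mathrm{Reg}\le\delta(O)+4\rho\sqrt n$ for each challenger, and the sets $O$ are disjoint. In every round not played by a challenger the arm is $M_t$, and $\mathbb E[\Delta_{M_t}(t)]=2\mathbb E[\delta_t]$. Finally, in episode $k$ we have $\sum_n\pi_n\sqrt n\le1/(4\sqrt{N_k})$. With $K$ the number of episodes, these facts give

$$R_T\le3\,\mathbb E\big[\delta([1,T])\big]+\rho\,\mathbb E\Big[\sum_{k\le K}\sqrt{N_k}\Big]+1.\tag{3}$$

Let $e_k$ be the set of rounds of episode $k$. The next two lemmas show that episodes end neither too often nor too late. They are proved, together with Lemma 9, in Appendix D.

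**Lemma 10.** $\mathbb E[K]\le32Q$.

**Lemma 11.**
$$\mathbb E\big[\mathbf 1_{\mathcal E'}\,\delta([1,T])\big]\le10^4L\rho\,\mathbb E\Big[\sum_{k\le K}\sqrt{N_k}\Big]+24\rho\,\mathbb E\Big[\sum_{k\le K}\sum_{I\in\mathcal I}\sqrt{|I\cap e_k|}\Big].$$

We have $\sum_{k\le K}\sqrt{N_k}\le8\sqrt{KT}$. At most $K+Q$ of the sets $I\cap e_k$ are non-empty, so the double sum is at most $\sqrt{(K+Q)T}$. The event $\mathcal E'^c$ adds at most $1$ to $\mathbb E[\delta([1,T])]$. Inserting these bounds in (3), and using Lemma 10 with Jensen's inequality, gives $R_T=O(L\rho\sqrt{QT})$. ∎

## 6. Lower Bounds

Write $\kappa_r=1+A/r^2$. The following theorem is proved in Appendix E.

**Theorem 12.** Let $C\ge0$ and $1\le r\le A$ be integers, and let $T\ge(A+C)^3$. For every policy there is a Bernoulli instance with at most $C$ changepoints, in which only arms of rank at least $r$ decrease, such that

$$R_T\ge\frac1{512}\sqrt{(A+\kappa_rC)\,T}.$$

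All changes in this instance have size at most $\sqrt{(A+\kappa_rC)/T}$.

Every instance in this class has $P_T\le\kappa_rC$. Its minimax regret is therefore

$$\tilde\Theta\Big(\sqrt{\big(A+C+AC/r^2\big)T}\Big),$$

and Algorithm 2 attains it for all such $C$ and $r$ at once. The rate moves from $\sqrt{ACT}$ at $r=1$ to $\sqrt{(A+C)T}$ at $r=\sqrt A$.

The priced variation bound is tight in the same sense. Fix $V\in(0,1]$ and take $C=\lfloor\frac12(V^2T/\kappa_r)^{1/3}\rfloor$, with $T$ large enough that $C\ge A$. Then $T\ge(A+C)^3$, and the sizes of the changes in Theorem 12 sum to at most $\sqrt{2\kappa_rC^3/T}\le V$. So $\bar V_T\le\kappa_rV$, while $R_T=\Omega((\kappa_rV)^{1/3}T^{2/3})$.

Appendix E also shows that the rate $T\sqrt{Ap}$ for random changes cannot be improved when $2/T\le p\le1/(8A)$.

## 7. Conclusion

In the sum under the square root of the regret, an increase of one arm costs $1$, and a decrease of the $r$-th best arm costs $1+A/r^2$. This gives a quantitative notion of meaningful change. It also identifies broad classes of instances on which the factor $A$ per change disappears.

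Our results concern rates. The constants are large, the logarithmic factors are not optimized, and we make no claim about empirical performance. The lower bound requires a long horizon. The argument for the inverse square also uses that the means are fixed in advance, so that decreases cannot target the arm a searcher holds. Whether a simple index policy with local restarts attains the same prices remains open.

## Appendix A. Proof of Lemma 3

Let $\mathcal E$ be the event that statement 1 holds and that any $m$ consecutive pulls of any one searcher satisfy

$$\Big|\sum\big(X_t-\mu_{A_t}(t)\big)\Big|\le\sqrt{Lm}.\tag{4}$$

Such a run is determined by its first round $s$ and by $m$. For fixed $(s,m)$, whether a round belongs to the run is known before its reward is drawn. The Azuma–Hoeffding inequality therefore bounds the failure probability of (4) by $2e^{-2L}$, and the same bound applies to statement 1. Hence $\mathbb P(\mathcal E^c)\le2(T^2+1)e^{-2L}\le1/256$.

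Statement 2 follows directly from (4). For statement 3, consider $m$ such pulls and let $d=d_c(v)$. Then $w/2\le d\le9/8$.

*Case $v\ge x+w/2$.* Here $d=v-x$, and all means are at least $x+d/2$. The loss is at most $\sqrt{Lm}-md/2\le L/(2d)$.

*Case $v<x+w/2$.* Here $d=y-v$, and all means lie in $[x-d,\,y-d/2]$. Let $m'$ be the smallest power of two exceeding $16L/d^2$, so that $m'\le32L/d^2$. If $m\ge m'$, the first $m'$ of the pulls satisfy

$$\sum(y-X_t)\ge m'd/2-\sqrt{Lm'}>\sqrt{Lm'},$$

which ends the visit. Thus $m\le m'$, and the loss is at most $md+\sqrt{Lm}\le(32+\sqrt{32})L/d\le38L/d$. ∎

## Appendix B. Proof of Lemma 4

The arms of $H(t)$ occupy the ranks $1,\dots,|H(t)|$. If a maximal interval of $G$ ends at $t<\max I$, the arm of rank $1$ decreases at $t$ and contributes $1$ to $W$. This proves statement 1.

**A potential.** Let $\psi(t)=1/(1+|H(t)|)$. Suppose $|H|$ falls from $h$ to $h'$ in one step. Then at least $h-h'$ arms with distinct ranks at most $h$ decrease. Their contribution to $W$ is at least

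$$\sum_{r=h'+1}^{h}\frac1{r^2}\ge\frac1{h'+1}-\frac1{h+1}.$$

So the increases of $\psi$ over $I$ sum to at most $W$. As $0<\psi\le1$, its decreases sum to at most $1+W$.

**The partition.** Let $s$ be the first uncovered round of $G$, and let $h=|H(s)|$. Take the longest interval $[s,e]\subseteq I$ such that

- (a) at least $h/2$ arms belong to $H(t)$ for all $t\in[s,e]$, and
- (b) $|H(t)|\le2h$ for all $t\in[s,e]$.

Make it the next $J_i$, and repeat. Then $J_i\subseteq G$ and $1/k_i\le2/h$. At most one interval ends at $\max I$, and it contributes at most $1$. For every other interval, (a) or (b) fails on $[s,e+1]$.

If (a) fails, more than $h/2$ arms decrease at rounds of $[s,e]$, each from a rank at most $2h$. They contribute at least $1/(8h)$ to $W$. These intervals therefore contribute at most $16W$ to $\sum_i1/k_i$.

If (b) fails, then $\psi(s)-\psi(e+1)\ge\frac1{h+1}-\frac1{2h+2}\ge\frac1{4h}$. These intervals contribute at most $8(1+W)$.

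The total is at most $9+24W$. ∎

## Appendix C. Proof of Proposition 5

Write

$$\mathrm{Reg}(U)=\sum_{t\in U}\big(\mu^\star(t)-b_t\big)+\sum_{t\in U}(b_t-X_t)+\sum_{t\in U}\big(X_t-\mu_{A_t}(t)\big).$$

On $\mathcal E$, the last sum is at most $\sqrt{Ln}$. Note that $\sqrt n<2^D\le2\sqrt n$ and $D\le L$.

**First step: the bids are paid.** A wealth is never below $-1$, and there are fewer than $4\sqrt n$ cells. The second sum equals the total subsidy minus the total final wealth. It is therefore at most $\alpha Ln+4\sqrt n$.

**Second step: a low bid subsidizes an attainable level.** Call a cell $c=[x,y]$ *wide* if its width $w_c$ is at least $4\varepsilon$. For a wide cell, let

$$G_c=\{t\in I:\max_a\nu_a(t)\ge y+\varepsilon\},$$

and let $S_c$ be the number of rounds of $U\cap G_c$ in which $c$ is subsidized.

Suppose $g=\mu^\star(t)-b_t\ge24\varepsilon+6/\sqrt n$. Choose a power of two $w$ with $3w\le g<6w$. Then $w\le1/3$, $w>4\varepsilon$ and $w>2^{-D}$. Let $x$ be the multiple of $w$ in $(b_t,b_t+w]$, and let $y=x+w$. Since $y\le\mu^\star(t)-w$, the interval $c=[x,y]$ is a wide cell of the auction. It is subsidized at $t$, and $t\in G_c$ because $\max_a\nu_a(t)\ge y+w-\varepsilon\ge y+\varepsilon$. Consequently,

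$$\sum_{t\in U}\big(\mu^\star(t)-b_t\big)\le24\varepsilon|U|+6\sqrt n+6\sum_{c\text{ wide}}w_cS_c.\tag{5}$$

**Third step: an attainable level needs few subsidies.** A *piece* of arm $a$ is a maximal subinterval of $I$ on which $\nu_a$ is constant. There are $A+C$ pieces in total. Fix a wide cell $c$ and define

$$\Phi_a(c)=\sum_{\text{pieces of }a}\frac1{d_c(\text{value of the piece})},\qquad\Phi(c)=\sum_a\Phi_a(c).$$

Each denominator is at most $9/8$ and $A\ge2$, so $\Phi(c)\ge1$. On $\mathcal E$, any run of consecutive pulls within one visit to arm $a$ loses at most $38L\Phi_a(c)$. This follows by splitting the run along the pieces of $a$ and applying Lemma 3.

Let $\Gamma$ be a maximal interval of $G_c$ in which $c$ is subsidized $S\ge1$ times, first at round $t_1$ and last at round $t_2$. Its wealth is at least $-1$ at the start of $t_1$. Its wealth is negative at the start of $t_2$, because its bid exceeds $b_{t_2}$. Hence $\alpha(S-1)$ is at most $1$ plus its loss between these two times.

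That loss comes from visits started in $\Gamma$ and from at most one earlier visit, which loses at most $38L\Phi(c)$. We use $\alpha+1\le L\Phi(c)$ and sum over the at most $1+W$ intervals $\Gamma$ given by Lemma 4. On $\mathcal E$,

$$\alpha S_c\le39L\Big((1+W)\Phi(c)+\sum_{\text{visits of }c\text{ started in }G_c}\Phi_{\text{arm of the visit}}(c)\Big).\tag{6}$$

Now take the partition $(J_i)$ of $G_c$ from Lemma 4 with $z=y+\varepsilon$. It is deterministic. In $J_i$ there are $k_i$ arms with $\nu_a\ge y+\varepsilon$, and hence $\mu_a\ge y$, throughout. On $\mathcal E$, once a visit to one of them starts in $J_i$, no further visit of $c$ starts in $J_i$.

We may generate the draws made by $c$ during $J_i$ from a dedicated infinite sequence of independent uniform arms. Sum $\Phi_a(c)$ along this sequence, up to and including the first of the $k_i$ arms. By Wald's identity, this sum has expectation

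$$\frac{A}{k_i}\cdot\frac{\Phi(c)}{A}=\frac{\Phi(c)}{k_i}.$$

On $\mathcal E$ it dominates the contribution of $J_i$ to (6). Since $\sum_i1/k_i\le9+24W$,

$$\mathbb E[\mathbf 1_{\mathcal E}S_c]\le\frac{39L}{\alpha}(10+25W)\,\Phi(c).\tag{7}$$

**Fourth step: summing over levels.** Fix a value $v$ and a width $w=2^{-j}$. At most one cell of this width has $v$ in its interior, and for that cell $d_c(v)\ge w/2$. The $i$-th cell on either side of $v$ has $d_c(v)\ge iw$. Thus

$$\sum_{c:\,w_c=w}\frac{w}{d_c(v)}\le2+2\sum_{i=1}^{2^j}\frac1i\le4+2j\le3L.$$

Summing over widths and pieces gives $\sum_{c\text{ wide}}w_c\Phi(c)\le3L^2(A+C)$. Combine this with (5), (7) and the first step. The result follows from $6\cdot39\cdot3=702$ and $10\sqrt n+\sqrt{Ln}\le6\sqrt{Ln}$. ∎

## Appendix D. Elements of the Analysis of Algorithm 2

### D.1 Proof of Lemma 9

Suppose $I$ is cheap and the coin selects the auction. If $\alpha=1$, then $\mathrm{Reg}(U)\le n\le L\sqrt{An}$. Otherwise apply Proposition 5 with $C\le A$, $W\le1$ and $\varepsilon|U|\le\sqrt{An}$. It gives

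$$\mathbb E[\mathbf 1_{\mathcal E}\mathrm{Reg}(U)]\le5\cdot10^4L^2\sqrt{An}=\rho\sqrt n/4.$$

By Markov's inequality, $\mathrm{Reg}(U)\le\rho\sqrt n$ with probability at least $1-1/4-1/256\ge1/2$.

Suppose $I$ is safe and the coin selects Exp3. On any fixed table of rewards in $[0,1]$ with at most $n$ rounds, Exp3 tuned for $n$ rounds has expected regret at most $2.63\sqrt{nA\ln A}$ against every fixed arm (Auer et al., 2002, Corollary 3.2). The arm in the definition of a safe interval has total gap at most $\sqrt{An}$ on $U$. Hence $\mathbb E[\mathrm{Reg}(U)]\le(1+2.63\sqrt{\ln A})\sqrt{An}\le\rho\sqrt n/2$, and Markov's inequality again gives probability at least $1/2$.

In both cases the coin selects the appropriate learner with probability $1/2$. ∎

### D.2 Extending an episode

Condition on the history before episode $k$, which starts at round $s$. Write $N=N_k$ and $\Omega=[s,s+N-1]\cap[1,T]$.

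Draw $(n_t,\sigma_t)$ for all $t\in\Omega$. Let the incumbent play all rounds of $\Omega$ with $\sigma_t=-1$, and let each challenger play all rounds it owns with $\sigma_t=+1$, ignoring dismissals and early termination. The true trajectory of each copy is a prefix of its extended trajectory. Later episodes use fresh draws. In the two proofs below, $\delta$ refers to the extended incumbent.

Let $\mathcal G$ be generated by the earlier history, the signs, the incumbent's internal randomness, and the rewards at rounds with $\sigma_t=-1$. Then $(\delta_t)_{t\in\Omega}$ is $\mathcal G$-measurable. Given $\mathcal G$, the variables $n_t$, the challengers' internal randomness and the reward vectors at rounds with $\sigma_t=+1$ are independent, with their original laws.

### D.3 Proof of Lemma 10

Let $I'$ be the intersection of $\Omega$ with the interval of $\mathcal I$ containing $s$. By Lemma 9, applied conditionally on the signs, $\delta(I')\le\rho\sqrt N$ with probability at least $1/4$.

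Call a pair $(u,n)$ with $u\in I'$ and $n\ge 1$ *dangerous* if $\delta([u,u+n-1]\cap I')>\rho\sqrt n$. Each round lies in at most $n$ windows of length $n$. So when $\delta(I')\le\rho\sqrt N$, there are at most $\sqrt{nN}$ dangerous pairs of length $n$. In that case, given $\mathcal G$, some pair $(u,n_u)$ is dangerous with probability at most $\sum_n\pi_n\sqrt{nN}\le1/4$.

Let $F_k$ be the event that no pair $(u,n_u)$ is dangerous. It has probability at least $3/16$ given the history before the episode.

On $F_k\cap\mathcal E'$, (2) shows that no score exceeds $2\rho\sqrt n$ during $I'$, so the episode covers $I'$. It then either contains the last round of an interval of $\mathcal I$, or has its full length $N_k\ge8T/K$. At most $Q$ episodes are of the first kind and at most $K/8$ of the second. Since $K\le T$, and $\{k\le K\}$ is determined before episode $k$,

$$\frac3{16}\mathbb E[K]\le\mathbb E\Big[\sum_{k\le K}\mathbf 1_{F_k}\Big]\le Q+\frac{\mathbb E[K]}8+T\,\mathbb P(\mathcal E'^c).$$

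Hence $\mathbb E[K]\le16(Q+1)\le32Q$. ∎

### D.4 Proof of Lemma 11

Condition on $\mathcal G$. Cut each set $I\cap\Omega$, $I\in\mathcal I$, from left to right into *segments*. A segment $J$ ends at the first round at which $\delta(J)>24\rho\sqrt{|J|}$. This may leave a remainder, every prefix $J'$ of which satisfies $\delta(J')\le24\rho\sqrt{|J'|}$. The remainders therefore contribute at most $24\rho\sum_I\sqrt{|I\cap e_k|}$ to $\delta(e_k)$.

Consider a segment $J$ with length $m$ and last round $e$. Then $\delta(J)\le25\rho\sqrt m$. Let $n$ be the smallest power of two that is at least $m$, so $n\le N$ and $n<2m$. Let $E_J$ be the event that the following three conditions hold.

- (a) One of the first $\lceil m/4\rceil$ rounds of $J$ has $n_u=n$. Let $u$ be the first such round.
- (b) The rounds of $J$ owned by the challenger created at $u$ carry at least half of $\delta([u,e])$.
- (c) The extended trajectory of this challenger has regret at most $\rho\sqrt n$ within $J$.

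**On $E_J\cap\mathcal E'$, the episode ends by round $e$.** Fewer than $m/4$ rounds of $J$ precede $u$. By minimality of $J$, they carry at most $12\rho\sqrt m$. So $\delta([u,e])>12\rho\sqrt m$, and the owned rounds carry more than $6\rho\sqrt m>4\rho\sqrt n$. By (2) and (c), the challenger's score stays at least $-2\rho\sqrt n$ during $J$, so it is not dismissed. If the episode reaches round $e$, the score then exceeds $2\rho\sqrt n$, which ends the episode.

**Probability of $E_J$.** Condition (a) has probability at least $1-e^{-\pi_nm/4}\ge\pi_nm/8$. Given $u$, a round of $[u,e]$ is owned by a later challenger with probability at most $\sum_{n'}n'\pi_{n'}\le1/4$. By Markov's inequality, (b) has conditional probability at least $1/2$. Given all the $n_t$, the challenger's rounds in $J$ form a fixed set, so Lemma 9 gives (c) with probability at least $1/4$. Therefore

$$\mathbb P(E_J\mid\mathcal G)\ge\frac{\pi_nm}{64}\ge\frac{1}{400L}\sqrt{\frac mN},\qquad\text{and so}\qquad\delta(J)\le10^4L\rho\sqrt N\;\mathbb P(E_J\mid\mathcal G).$$

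**Conclusion.** Given $\mathcal G$, the event $E_J$ depends only on the variables $n_t$ and rewards with $t\in J$, and on the randomness of challengers created in $J$. These events are therefore conditionally independent.

List the segments in time order as $J_1,J_2,\dots$, and let $q_i=\mathbb P(E_{J_i}\mid\mathcal G)$. On $\mathcal E'$, the episode meets $J_i$ only if no earlier $E_{J_{i'}}$ occurs. The conditional expected contribution of the segments is thus at most

$$\sum_i\delta(J_i)\prod_{i'<i}(1-q_{i'})\le10^4L\rho\sqrt N\sum_iq_i\prod_{i'<i}(1-q_{i'})\le10^4L\rho\sqrt N.$$

Summing over episodes proves the lemma. ∎

## Appendix E. Proofs of the Lower Bounds

We use the change-of-measure argument of Auer et al. (2002) in the following form.

**Lemma 13.** Fix $B\ge2$ disjoint groups of arms, an integer $\tau\ge\max(B,8)$, and $\varepsilon=\frac1{16}\sqrt{B/\tau}$. Consider Bernoulli environments $0,1,\dots,B$ over $\tau$ rounds, with means in $[1/4,3/4]$. Suppose that environment $g\ge1$ differs from environment $0$ only on group $g$, and by at most $2\varepsilon$. Suppose also that in environment $g$, from the second round on, all arms outside group $g$ have gap at least $\varepsilon$. Then every policy has expected regret at least $\sqrt{B\tau}/128$ on average over $g\in\{1,\dots,B\}$.

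*Proof.* Let $Y_g$ count the pulls of group $g$. Each such pull contributes at most $\frac{16}3(2\varepsilon)^2$ to the Kullback–Leibler divergence between environments $0$ and $g$. Pinsker's inequality gives

$$\mathbb E_gY_g\le\mathbb E_0Y_g+\tau\varepsilon\sqrt{\tfrac{32}3\mathbb E_0Y_g}.$$

Since $\sum_g\mathbb E_0Y_g\le\tau$, the average of $\mathbb E_gY_g$ is at most $\tau/B+\tau\varepsilon\sqrt{32\tau/(3B)}\le3\tau/4$. The average regret is at least $\varepsilon(\tau/4-1)\ge\varepsilon\tau/8$. ∎

### E.1 Proof of Theorem 12

We use two constructions. Each has $m$ phases of length $\tau=\lfloor T/m\rfloor$, after which the means stay constant, and independent uniform groups $g_1,\dots,g_m$. In both, $m\le(A+C)/2$. Hence $\tau\ge2(A+C)^2\ge\max(A,8)$ and $\tau\ge T/(2m)$. With $\varepsilon$ as in Lemma 13, we apply that lemma to each phase, conditionally on the past and on the earlier groups. The average regret is then at least

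$$\frac{m\sqrt{B\tau}}{128}\ge\frac{\sqrt{BmT/2}}{128}.\tag{8}$$

**Increases only.** Take $B=A$ groups of one arm, and $m=1+\lfloor C/A\rfloor$. In phase $i$, arm $g_i$ has mean $\frac14+i\varepsilon$ and the others have mean $\frac14+(i-1)\varepsilon$. In environment $0$, all arms have the latter mean.

Here $m\le(A+C)/A$ and $\tau\ge A(A+C)^2$, so $m\varepsilon\le1/2$. No mean decreases, and there are at most $A(m-1)\le C$ changepoints. As $Am\ge(A+C)/2$, (8) is at least $\sqrt{(A+C)T}/256$. This proves the regret bound when $r>\sqrt A$, since then $\kappa_r\le2$.

**Rotating groups.** Let $r\le\sqrt A$. Take $B=\lfloor A/r\rfloor\ge2$ groups of $r$ arms, and $m=1+\lfloor C/(2r)\rfloor$. In phase $i$, group $g_i$ has mean $\frac12+\varepsilon(1+i/m)$ and the other arms have mean $\frac12$, with one exception: if $i\ge2$ and $g_{i-1}\ne g_i$, group $g_{i-1}$ keeps its previous mean during the first round of the phase. In environment $0$, group $g_{i-1}$ (if $i\ge2$) keeps its previous mean for that round, and all other means are $\frac12$.

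Whenever an arm decreases, the $r$ arms of $g_i$ are strictly better, so its rank exceeds $r$. There are at most $2r(m-1)\le C$ changepoints. As $Bm\ge AC/(4r^2)$, (8) is at least $\sqrt{ACT/(8r^2)}/128$.

The larger of the two bounds is at least $\sqrt{(A+\kappa_rC)T}/512$, and some realization of the groups does at least as badly as the average. In both constructions $Bm\le A+\kappa_rC$, so every change has size at most $2\varepsilon\le\frac18\sqrt{2Bm/T}\le\sqrt{(A+\kappa_rC)/T}$. ∎

### E.2 Random changes

Let $2/T\le p\le1/(8A)$, $\tau=\lfloor1/p\rfloor$ and $B=A$, with $\varepsilon$ as in Lemma 13. A common clock rings between consecutive rounds, independently with probability $p$. Initially and after each ring, a uniformly random arm receives mean $\frac12+\varepsilon$ and the others receive $\frac12$. This process satisfies the hypothesis of Corollary 8 with $p_t=p$.

For each $t\in[2,T-\tau+1]$, with probability $p(1-p)^{\tau-1}\ge p/e$ the clock rings just before $t$ and not inside $[t,t+\tau-1]$. The windows for which this happens are disjoint, and their expected number is at least $pT/(2e)$. Conditionally on the ringing times, Lemma 13 applies to each of them. The expected regret is therefore at least

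$$\frac{pT}{2e}\cdot\frac{\sqrt{A\tau}}{128}=\Omega\big(T\sqrt{Ap}\big).\qquad∎$$
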